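# Eliciting Feedback from Interested Raters: The Trade-off Between Bias and Effort in the Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peer prediction can counter a rater's conflict of interest by scaling up her scores, but larger scores also make her work harder than is useful. We ask whether any mechanism avoids this side effect. In our model, quality and signals are normal, precision is hidden and has a smooth convex cost, and risk-neutral raters have linear stakes in the published rating that are private, independent and normal. We characterize the infimum of squared rating error plus effort cost over all mechanisms in which each rater examines the product at most once. If efforts are nonrandom, a scaled logarithmic scoring rule is optimal. In general, the infimum is approached by a new mechanism, in which raters declare their interests and are then assigned work by lottery. With $N$ identical raters and cost $\theta^\gamma$ for precision $\theta$, nonrandom efforts can drive the loss to zero only if $\gamma>2$. The new mechanism does so for every $\gamma>1$, at the optimal rate $N^{-(\gamma-1)/(3\gamma+1)}$.

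## 1 Introduction

The people best placed to evaluate something often care how the evaluation comes out. A referee may want a rival's paper rejected, and a panelist may want money to flow to her field. Whoever collects their opinions seldom knows the direction or the strength of these interests. Nor can he see how hard they work.

The peer-prediction method of Miller, Resnick, and Zeckhauser (2005), hereafter MRZ, treats both problems with one instrument. Each report is scored as a forecast of another report, and the score is multiplied by a constant. One value of the constant induces the right effort. A large value outweighs a conflict of interest. MRZ note in their Section 3.3 that the second use may spoil the first, and they leave the matter there.

Is this a defect of a scheme with only one parameter, or a constraint on every scheme? A designer has many other instruments. He can reshape the score, ask raters about their interests, consult them in sequence, or randomize. We determine what these instruments can achieve together in MRZ's model of normal signals, to which we add independent, normally distributed private interests.

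There is a constraint on every scheme. A rater can work a little harder than she is asked to, and spend the surplus accuracy on slanting her report. She can do this so that the joint distribution of all messages and the true quality is unchanged. No payment rule can discourage her. She refrains only if the mechanism already lets her interest move the rating by a definite amount.

For a fixed panel, meaning one whose efforts are nonrandom, the scaled logarithmic rule concedes exactly this amount and is therefore optimal. The concession can be large. If effort is efficient and signals receive their efficient weights, the rating must respond to each rater's interest at least as strongly as a utilitarian planner would, however large the panel is.

The designer can do much better by asking a pool of raters to declare their interests and only then drawing lots to decide who works. Every member of the pool receives for certain the small influence she would have had in expectation. In return, those who are drawn report honestly. Our main result is that, in the limit, mechanisms of this form do as well as any other. With quadratic costs and identical raters, for instance, the loss from a fixed panel is bounded away from zero, while the best loss with a pool of $N$ is of order $N^{-1/7}$.

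Earlier work on scoring rules mostly treats interests and effort separately. Boutilier (2012) offsets a known interest with a transfer, and bounds the damage from an unknown one by the curvature of the score. Goel, Filos-Ratsikas, and Faltings (2020) study outside incentives to lie in peer prediction, and Cowgill (2026) studies elicitation from an expert with private preferences. Cai, Daskalakis, and Papadimitriou (2015), Azrieli (2021), and Wu (2024) design payments for effort by disinterested experts. Hanson and Oprea (2009) show that a manipulator stimulates information acquisition in a particular market.

The closest formal model is that of Frankel and Kartik (2022), who build on Prendergast and Topel (1996); see also Ball (2025). For one rater, our fixed-panel loss has the form of their quartic objective. They take the cost of manipulation as given and assume a linear decision rule. Here the designer creates the cost of manipulation, hidden effort limits it, and linearity is a conclusion.

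Our lower bound uses the logic of undetectable deviations (Rahman 2012). Our mechanism draws on early elicitation (Courty and Li 2000) and quadratic pricing of influence (Lalley and Weyl 2018). Random selection of reviewers is suggested by MRZ and studied by Jecmen et al. (2020) as a way to keep particular reviewers from particular papers. It plays a different role here, since the raters who are drawn are just as conflicted as the others.

Section 2 presents the model and the main results. Section 3 considers non-normal interests, bribes, discrete signals, and limitations. Section 4 concludes. Proofs not given in the text are in Appendix A.

## 2 A Mechanism for Interested Raters

A product has quality $q$, which is normal with mean zero and precision $\theta_0>0$. There are $N\ge2$ raters. Rater $i$ privately knows her *interest* $b_i$, which is normal with mean zero and variance $\omega_i^2>0$. She may examine the product once. She then privately chooses a precision $\theta_i\ge 0$ and, if it is positive, privately observes

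$$s_i=q+z_i/\sqrt{\theta_i},$$

where $z_i$ is standard normal. The variables $q,b_1,\dots,b_N,z_1,\dots,z_N$ are independent. Her cost $c_i$ is convex and continuously differentiable, with $c_i(0)=0$ and $c_i'(\theta)>0$ for $\theta>0$. A rater who does not examine the product has $\theta_i=0$.

A center publishes a rating $d\in\mathbb R$ and pays transfers $\tau_i$. Rater $i$ maximizes the expectation of $b_id+\tau_i-c_i(\theta_i)$. The center gives no weight to raters' interests, and regards transfers as neutral. Its loss is

$$L=E(d-q)^2+\sum_i Ec_i(\theta_i).$$

A *mechanism* is any finite sequence of stages in which the parties exchange messages and raters take turns to examine the product. The center commits to its rules. Everyone may randomize, and both the order of turns and the precisions may depend on earlier messages. Simultaneous rating is the case in which nobody hears anything between turns. The rating depends on the messages and the center's randomization. Transfers are paid at the end. Our lower bounds allow transfers to depend on $q$ as well, although our constructions do not use this.

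An *equilibrium* is a Bayesian Nash equilibrium in which $Ed^2$, $E|\tau_i|$ and $Ec_i(\theta_i)$ are finite. By convexity, $E\theta_i$ is then finite too. Throughout, $0/0=0$. The results are expressed in terms of

$$\kappa_i(\theta)=2\theta^2c_i'(\theta),$$

which is twice the marginal cost of reducing the variance of the signal.

As a running example, take three raters with $\theta_0=1$, $\omega_i=1$ and $c_i(\theta)=\theta^2/32$. Without conflicts, the center would ask each for precision 1 and give each signal weight $1/4$. The mean squared error would be $.25$.

### 2.1 The Base Case

Fix an equilibrium. Let $u_i=\theta_i(s_i-q)$, with $u_i=0$ when $\theta_i=0$, and define the *sensitivity* of the rating to rater $i$ by

$$w_i=E[u_id\mid\theta_i].$$

If precisions are constant and the rating is a weighted sum of signals, $w_i$ is the weight on $s_i$. The following lemma says that a rating which is sensitive to a rater's signal must also be sensitive to her interest.

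**Lemma 1:** *In every equilibrium of every mechanism,*

$$E[b_id]\ \ge\ \omega_i^2\,E\!\left[\frac{w_i^2}{\kappa_i(\theta_i)}\right].$$

**Proof of Lemma 1:** Drop the subscript $i$. Let $\phi(\theta)$ be a bounded measurable function that vanishes outside a compact subset of $(0,\infty)$, and let $t>0$ be small. Consider the following deviation.

The rater privately draws an independent copy $\tilde b$ of $b$ and computes

$$b'=b\cos t-\tilde b\sin t,\qquad \xi=(b\sin t+\tilde b\cos t)/\omega .$$

Then $b'$ has the same distribution as $b$, the variable $\xi$ is standard normal and independent of $b'$, and $b=b'\cos t+\omega\xi\sin t$. She follows her equilibrium strategy as though her interest were $b'$, with one change. When it calls for precision $\theta>0$, she buys precision $\theta_t$, where

$$1/\theta_t=1/\theta-t^2\phi(\theta)^2 .$$

She adds $t\phi(\theta)\xi$ to her signal, and continues as though she had bought precision $\theta$ and observed the sum.

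Let $\varepsilon$ be the difference between this sum and $q$. Nothing before her turn depends on $\xi$. Given $q$, $b'$, the others' interests and the earlier play, $\varepsilon$ is therefore normal with mean zero and variance $1/\theta$. So $q$, $b'$, $\theta$, $\varepsilon$ and all messages have their equilibrium joint distribution. In particular, her expected transfer is unchanged.

Under the same conditioning, $\xi-t\phi\theta\varepsilon$ and $\varepsilon$ are jointly normal, centered and uncorrelated, hence independent. Later play depends on $\xi$ and her own noise only through $\varepsilon$. Thus the expectation of $\xi d$ under the deviation is $tE[\phi\theta\varepsilon d]=tE[\phi w]$. Her gain, written in terms of equilibrium expectations, is

$$(\cos t-1)E[bd]+\omega t\sin t\,E[\phi w]-E[c(\theta_t)-c(\theta)].$$

Uniformly in $\theta$, we have $c(\theta_t)-c(\theta)=t^2\phi^2\kappa(\theta)/2+o(t^2)$. The gain cannot be positive. Dividing by $t^2/2$ and letting $t\to0$ gives

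$$E[bd]\ge 2\omega E[\phi w]-E[\phi^2\kappa].$$

Take $\phi=\omega w/\kappa$ where $1/K\le\theta\le K$ and $|w|\le K$, and $\phi=0$ elsewhere. The result follows by monotone convergence as $K\to\infty$. ■

The scoring rule that matches this bound is a squared error. For a target precision $\theta>0$, define

$$R_i(x\mid y,\theta)=-\alpha\,(x-ky)^2,\qquad k=\frac{\theta}{\theta_0+\theta},\qquad \alpha=(\theta_0+\theta)^2c_i'(\theta).$$

Here $y$ is the rater's report and $x$ is the report of her reference rater. When $x$ is $q$ plus independent centered normal noise, $R_i$ is a positive affine transformation of MRZ's logarithmic score for the signal $y$.

**Lemma 2:** *Let $x$ equal $q$ plus noise that has mean zero and finite variance and is independent of $(q,z_i)$. Let $\beta$ be a constant. A rater who receives $\beta y+R_i(x\mid y,\theta)$ has a unique optimal strategy: she chooses precision $\theta$ and reports $y=s_i+\beta/\kappa_i(\theta)$.*

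**Proof of Lemma 2:** Suppose she chooses precision $\theta'$ and has posterior mean $m$. Up to a constant, her expected receipts are

$$\beta y-\alpha(m-ky)^2-\alpha/(\theta_0+\theta').$$

Since $2\alpha k^2=\kappa_i(\theta)$, the unique best report is $y=m/k+\beta/\kappa_i(\theta)$. Since $Em=0$, she chooses $\theta'$ to maximize $-\alpha/(\theta_0+\theta')-c_i(\theta')$. This function is strictly concave and stationary at $\theta$. At that precision, $m/k=s_i$. ■

We say that an equilibrium has a *fixed panel* if every $\theta_i$ is almost surely constant.

**Proposition 1:** *Every equilibrium with a fixed panel satisfies*

$$E(d-q)^2\ \ge\ \frac{(1-\sum_iw_i)^2}{\theta_0}+\sum_i\frac{w_i^2}{\theta_i}+\sum_i\omega_i^2\left(\frac{w_i^2}{\kappa_i(\theta_i)}\right)^2. \tag{1}$$

*Conversely, take any precisions of which at least two are positive, and any numbers $w_i$ that vanish when $\theta_i=0$. The scaled logarithmic rule, with a linear rating, has an equilibrium with these precisions and sensitivities in which (1) is an equality.*

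**Proof of Proposition 1:** The normal variable $\sum_iu_i-\theta_0q$ is uncorrelated with every signal and independent of the interests and the randomization. It is therefore independent of $d$, which gives $\theta_0E[qd]=\sum_iw_i$. Now apply Bessel's inequality to $d-q$ and the orthogonal variables $q$, $u_i$ and $b_i$. The first two kinds give the first two terms of (1). The interests contribute $\sum_i(E[b_id])^2/\omega_i^2$, which Lemma 1 bounds below by the third.

For the converse, give each working rater $i$ a different working rater $r(i)$ as reference. Collect reports $x_i$, pay $R_i(x_{r(i)}\mid x_i,\theta_i)$, and publish $d=\sum_iw_ix_i$. By Lemma 2 with $\beta=b_iw_i$, it is an equilibrium to choose $\theta_i$ and report $x_i=s_i+b_iw_i/\kappa_i(\theta_i)$. Substitution gives equality in (1). ■

For a fixed panel, then, there is no missing second parameter. To see how much this costs, suppose that precisions and sensitivities are those that would be efficient without conflicts. Writing $\Theta=\theta_0+\sum_i\theta_i$, every working rater has $c_i'(\theta_i)=1/\Theta^2$ and $w_i=\theta_i/\Theta$. Hence

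$$w_i^2/\kappa_i(\theta_i)=1/2,$$

whatever the prior, the costs, or the size of the panel. This is the coefficient on $b_i$ that would be chosen by a planner maximizing the expectation of $-(d-q)^2+\sum_ib_id$. It recalls the link between efficient information acquisition and Vickrey–Clarke–Groves mechanisms (Bergemann and Välimäki 2002).

One might expect conflicts to fade as each rater becomes informationally small (McLean and Postlewaite 2002). But the stakes that induce efficient effort shrink as well, and the two effects cancel.

In the example, efficient effort and weights give a mean squared error of at least $.25+.75=1$, which is no better than publishing the prior mean. The best the center can do with the same efforts is to cut each weight to about $.147$, for an error of about $.47$.

### 2.2 Declarations and Random Assignment

We now allow precisions to be random.

**Definition:** A *plan* is a joint distribution of precisions $\theta_1,\dots,\theta_N\ge0$ and real weights $a_1,\dots,a_N$ such that $a_i=0$ when $\theta_i=0$, and $Ec_i(\theta_i)$ and $E[a_i^2/\theta_i]$ are finite. It is *regular* if, for some $K$, almost surely every $\theta_i$ lies in $\{0\}\cup[1/K,K]$ and at least two are positive.

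For a plan, write

$$a_0=1-\sum_{i=1}^Na_i,\qquad w_i=E[a_i\mid\theta_i],\qquad \rho_i=E\!\left[\frac{w_i^2}{\kappa_i(\theta_i)}\right],$$

and define its *error* by

$$M=E\sum_{i=0}^N\frac{a_i^2}{\theta_i}+\sum_{i=1}^N\omega_i^2\rho_i^2. \tag{2}$$

Given a regular plan and a number $\eta\ge0$, the *declaration mechanism* runs as follows.

1. Every rater privately declares an interest $\hat b_i$.
2. The center draws precisions and weights from the plan, independently of the declarations. It tells each rater only her own assigned precision $\theta_i$.
3. Each rater with $\theta_i>0$ examines the product and reports $x_i$. She is given a reference rater $r(i)\ne i$ with $\theta_{r(i)}>0$, whose identity she is not told.
4. The center publishes and pays

$$d=\sum_ia_ix_i+\sum_i(\rho_i+\eta)\hat b_i,\qquad
\tau_i=R_i\!\left(x_{r(i)}\ \middle|\ x_i+\frac{w_i\hat b_i}{\kappa_i(\theta_i)},\ \theta_i\right)-\frac{\eta}{2}\hat b_i^2 .$$

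The terms $a_ix_i$ and $R_i$ are omitted when $\theta_i=0$.

A rater is thus scored as though she had slanted her report in line with her declaration. The rating omits that slant and includes its expected effect instead, whether or not she is drawn.

**Proposition 2:** *For every regular plan, the declaration mechanism has an equilibrium in which each rater declares her true interest, chooses her assigned precision, and reports her true signal. If $\eta>0$, this is her unique best response. The mean squared error is (2) with $\rho_i+\eta$ in place of $\rho_i$.*

**Proof of Proposition 2:** Regularity makes $a_i$ and $w_i/\kappa_i(\theta_i)$ square integrable, so the required expectations are finite. Suppose the other raters behave as described, and put $y=x_i+w_i\hat b_i/\kappa_i(\theta_i)$. Given her information, rater $i$ expects weight $w_i$. Apart from terms she cannot affect, her expected payoff given $b_i$ and $\hat b_i$ is

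$$E\big[b_iw_iy+R_i(x_{r(i)}\mid y,\theta_i)-\text{cost}\big]-b_i\hat b_i\,E\!\left[\frac{w_i^2}{\kappa_i(\theta_i)}\right]+b_i\hat b_i(\rho_i+\eta)-\frac\eta2\hat b_i^2 .$$

She can choose $y$ freely whatever she has declared, so the maximum of the first term does not depend on $\hat b_i$. The other terms sum to $\eta(b_i\hat b_i-\hat b_i^2/2)$. This is maximized at $\hat b_i=b_i$, uniquely so if $\eta>0$.

If she is assigned zero precision, effort is useless to her. Otherwise, Lemma 2 shows that she chooses $\theta_i$ and $y=s_i+b_iw_i/\kappa_i(\theta_i)$, which means $x_i=s_i$. Finally,

$$d-q=-a_0q+\sum_ia_i(s_i-q)+\sum_i(\rho_i+\eta)b_i$$

is a sum of orthogonal terms. ■

The gain comes from the order of two operations in (2). The ratio $w_i^2/\kappa_i$ is averaged and then squared. If the center drew a panel first and then used Proposition 1, the ratio would be squared and then averaged. A rater cares only about her expected influence, while the public also suffers from its variance. The declaration lets the center remove that variance at no cost to her.

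In the example, suppose the three raters are drawn from a pool of sixty, and keep the efficient precisions and weights. Then $\rho_i=1/40$. With $\eta=0$ the mean squared error is $.25+60/1600\approx.29$, for the same total effort as before.

Our main result is that nothing more elaborate helps.

**Proposition 3:** *For every equilibrium of every mechanism, there is a plan with the same joint distribution of precisions and with $M\le E(d-q)^2$. Moreover, the infimum of $L$ over all mechanisms and equilibria equals*

$$\inf_{\text{plans}}\Big\{M+\sum_iEc_i(\theta_i)\Big\},$$

*and it is approached by the honest equilibria of declaration mechanisms with $\eta>0$.*

In particular, the infimum is not lowered by observing the true quality afterwards, by letting later raters' efforts depend on earlier reports, or by recusing raters who declare strong interests.

### 2.3 Large Pools

Suppose that $\omega_i=\omega$ and $c_i(\theta)=\theta^\gamma$ for all $i$, with $\gamma>1$. Without conflicts, the center could drive its loss to zero as $N$ grows by asking everyone for a little effort. With conflicts, let $L^*(N)$ be the infimum of the loss over all equilibria of all mechanisms, and let $L^F(N)$ be the infimum over those with fixed panels.

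**Proposition 4:** *Fix $\theta_0$, $\omega$ and $\gamma>1$, and let $N\to\infty$.*

*(a) If $\gamma\le2$, then $L^F(N)$ is bounded away from zero. If $\gamma>2$, it is of exact order $N^{-(\gamma-2)/(3\gamma+2)}$.*

*(b) For every $\gamma>1$,*

$$L^*(N)\sim A_\gamma\left(\frac{\omega^2}{N}\right)^{\frac{\gamma-1}{3\gamma+1}},\qquad
A_\gamma=\frac{3\gamma+1}{2}\Big[\gamma^{2\gamma}\big(2\gamma^2(\gamma-1)\big)^{\gamma-1}\Big]^{-\frac1{3\gamma+1}}.$$

*This is achieved asymptotically by a declaration mechanism that draws a uniformly random panel, of size of order $N^{(\gamma+1)/(3\gamma+1)}$, and treats its members alike.*

For quadratic costs, $L^*(N)\sim\frac74(\omega^2/N)^{1/7}$, and the panel has on the order of $N^{3/7}$ members. For every $\gamma>1$, the ratio $L^F/L^*$ is unbounded, and the asymptotically optimal mechanism leaves almost everyone idle even though costs are strictly convex. The threshold in (a) resembles Martinelli's (2006) finding, for a different reason, that information aggregation in elections turns on the second derivative of cost at zero.

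### 2.4 Voluntary Participation and Budget Balance

A fixed fee can secure participation before interests are learned, without changing any incentive. If $N\ge3$, the variable transfers can be balanced by MRZ's device of charging $\tau_i$ to a rater other than $i$ and $r(i)$. That rater cannot affect $\tau_i$, because the lottery ignores declarations and nobody sees her messages.

## 3 Issues in Practical Application

### 3.1 Non-Normal Interests

The center may not know how interests are distributed. The proof of Proposition 2 uses only their independence, their zero means and their variances. The declaration mechanism therefore has the same loss under every distribution with those properties. The normal distribution is one of them, so the infimum in Proposition 3 is also the best worst-case loss for a center that knows only these facts. We do not characterize the optimum for a known non-normal distribution.

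### 3.2 Interests That Arrive Late

A vendor may wait to see who is reviewing before he offers a bribe. Suppose that each rater learns $b_i$ only immediately after choosing her precision. The advantage of a large pool is then lost.

**Proposition 5:** *With this timing, and with the raters of Section 2.3, the infimum of the loss over all mechanisms is bounded away from zero if $\gamma\le2$. It is of exact order $N^{-(\gamma-2)/(3\gamma+2)}$ if $\gamma>2$.*

### 3.3 Discrete Signals

The tension between honesty and effort does not depend on normality. In MRZ's sampling model, a rater draws $m$ observations at cost $c(m)$. Suppose each observation is high or low, and that all observations are independent and identically distributed given the product's type. Let interests be $B$ or $-B$ with equal probability, independently of each other and of the type and observations.

**Proposition 6:** *Suppose some mechanism has an equilibrium in which every rater draws exactly $m$ observations and the rating is $w>0$ times the total number of high ones. Let $\pi$ be the fraction of high observations in a sample of size $m+1$. Then*

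$$Bw\,E\min(\pi,1-\pi)\le c(m+1)-c(m).$$

The profitable deviation is selective reporting (compare Di Tillio, Ottaviani, and Sørensen 2021), calibrated so that it leaves no statistical trace. MRZ's example has two equally likely types, which yield high signals with probabilities $.85$ and $.45$. For $m=1$ the expectation is $3/16$. So once a rater's stake $Bw$ exceeds $16/3$ times the cost of a second look, no payments induce exactly one look and an honest report.

### 3.4 Other Limitations

Our constructions use unbounded transfers and rely on risk neutrality and linear interests. The averaging of declarations relies on independence, and would not remove a bias shared by the whole pool. The lower bound requires that a rater can always work slightly harder at a smoothly increasing cost. As in MRZ, we establish an honest equilibrium without excluding other equilibria or collusion. Finally, the center must be willing to let declared interests move the rating openly. Lemma 1 shows that they move any rating that is sensitive to raters' signals, but users may find the open version harder to accept.

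## 4 Conclusion

In the normal model, the link that MRZ observed between deterring bias and inducing effort holds for every mechanism, because extra effort can hide a slanted report. For a fixed panel, their scaled logarithmic rule is already the best response to it. When a larger pool is available and raters know their interests in advance, the center can do much better by collecting declarations first and assigning the work afterwards.

## A Proofs

**Proof of Proposition 3:** Fix an equilibrium with sensitivities $w_i$, and let $e=d-q$. Precisions may now depend on interests and on earlier signals. We extract a plan by projecting $e$ onto a suitable subspace of $L^2$.

*Step 1: Two conditional distributions.* Condition on $q$, all interests, all randomization, and the play up to and including rater $i$'s choice of precision. Then $u_i$ is normal with mean zero and variance $\theta_i$. For bounded measurable $g_i=g_i(\theta_i)$, it follows that $E(g_iu_i)^2=E[g_i^2\theta_i]$, and that $g_iu_i$ is orthogonal to $q$ and to every $b_j$. It is also orthogonal to $g_ju_j$ for $j\ne i$. To see this, split according to which rater examines the product later, and condition on the play before that rater's signal.

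Next let $\mathcal G$ be generated by all interests, all randomization, and all observed signals. The rating and the precisions are $\mathcal G$-measurable. Given interests and randomization, the identity and precision of each examiner are functions of earlier signals. The likelihood of $q$ is therefore proportional to $\prod_i\exp(-\theta_i(s_i-q)^2/2)$. So, given $\mathcal G$, quality is normal with precision $\Theta=\theta_0+\sum_i\theta_i$ and mean $\mu=\sum_i\theta_is_i/\Theta$. Thus $v=\Theta(\mu-q)$ is conditionally normal with mean zero and variance $\Theta$.

Let $h$ be a bounded measurable function of $(\theta_1,\dots,\theta_N)$. Then $hv$ is orthogonal to every square-integrable $\mathcal G$-measurable variable. Since $e=(d-\mu)+v/\Theta$ and $u_i=\theta_i(s_i-\mu)+\theta_iv/\Theta$,

$$E[e\,hv]=Eh,\qquad E[g_iu_i\,hv]=E[g_ih\theta_i],\qquad E(hv)^2=E[h^2\Theta].$$

*Step 2: The projection.* For $Z=hv+\sum_ig_iu_i$, Step 1 gives

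$$EZ^2=E\Big[\theta_0h^2+\sum_{i=1}^N\theta_i(g_i+h)^2\Big],\qquad E[eZ]=E\Big[h+\sum_{i=1}^Ng_iw_i\Big]. \tag{3}$$

Let $V$ be the closure in $L^2$ of the space of such $Z$. Let $H$ be the Hilbert space of tuples $a=(a_0,\dots,a_N)$ of functions of the precisions, with $a_i=0$ when $\theta_i=0$ and with finite squared norm $\|a\|^2=E\sum_{i=0}^Na_i^2/\theta_i$. By (3), the map

$$Z\mapsto\big(\theta_0h,\ \theta_1(g_1+h),\ \dots,\ \theta_N(g_N+h)\big)$$

extends to a linear isometry from $V$ into $H$. Let $P$ be the projection of $e$ onto $V$, and let $a$ be its image. Each $a_i$ is integrable, by the Cauchy–Schwarz inequality and $E\theta_i<\infty$. The identity $E[PZ]=E[eZ]$ now reads

$$E\Big[h\sum_{i=0}^Na_i+\sum_{i=1}^Ng_ia_i\Big]=E\Big[h+\sum_{i=1}^Ng_iw_i\Big].$$

As $h$ and the $g_i$ are arbitrary, $\sum_{i=0}^Na_i=1$ and $E[a_i\mid\theta_i]=w_i$. Thus the equilibrium precisions and the weights $a_i$ form a plan whose $w_i$ are the equilibrium sensitivities.

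The interests are orthogonal to each other and to $V$. Bessel's inequality and Lemma 1 give

$$Ee^2\ge\|a\|^2+\sum_i\frac{(E[b_id])^2}{\omega_i^2}\ge\|a\|^2+\sum_i\omega_i^2\rho_i^2=M.$$

*Step 3: Approximation.* In view of Proposition 2, it remains to show that a plan with finite $M$ can be made regular with an arbitrarily small increase in error plus cost.

First replace $\theta_i$ by $\max(\theta_i,\delta)$ and $a_i$ by $a_i\mathbf 1\{\theta_i>\delta\}$, for each $i\ge1$. Neither $E[a_i^2/\theta_i]$ nor $\rho_i$ increases. Cost rises by at most $\sum_ic_i(\delta)$. The change in $a_0$ tends to zero in $L^2$ as $\delta\to0$, because $E[a_i^2;\theta_i\le\delta]\le\delta E[a_i^2/\theta_i]$. We may therefore assume that all precisions are at least some $\delta>0$.

Next let $F_K$ be the event that all raters' precisions are below $K$. Replace $\theta_i$ by $\min(\theta_i,K)$ and $a_i$ by $a_i\mathbf 1_{F_K}$, for each $i\ge1$. The new plan is regular. Costs and the terms $E[a_i^2/\theta_i]$ for $i\ge1$ do not increase, and $Ea_0^2$ rises by at most $\Pr(F_K^c)$, which tends to zero.

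The new conditional weight is $w_i^K=E[a_i\mathbf 1_{F_K}\mid\theta_i]$, which vanishes when $\theta_i\ge K$. Since $\kappa_i(\theta)\ge2\delta c_i'(\delta)\theta$ for $\theta\ge\delta$, Jensen's inequality gives

$$E\frac{(w_i^K-w_i)^2}{\kappa_i(\theta_i)}\le\frac{E[a_i^2/\theta_i;\,F_K^c]}{2\delta c_i'(\delta)}\to0\quad\text{as }K\to\infty.$$

So the new $\rho_i$ converges to the old one. Finally, let $\eta\to0$ in Proposition 2. ■

**Proof of Proposition 4:** Here $\kappa(\theta)=2\gamma\theta^{\gamma+1}$. Given an equilibrium with loss $L$, take the plan from Proposition 3 and put

$$W=\sum_iE|w_i|,\qquad S=\sum_iE\frac{w_i^2}{\theta_i},\qquad C=\sum_iE\theta_i^\gamma .$$

By Jensen's inequality, $S\le\sum_{i\ge1}E[a_i^2/\theta_i]$ and $(1-\sum_iEw_i)^2\le Ea_0^2\le\theta_0L$. Hence

$$W\ge1-\sqrt{\theta_0L}. \tag{4}$$

All uses of Hölder's inequality below are for the measure $\sum_iE[\,\cdot\,;\theta_i>0]$, whose total mass is at most $N$.

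*(a)* Let $Q=\sum_iE[w_i^4/\theta_i^{2\gamma+2}]$. For a fixed panel, (1) gives

$$L\ge S+C+\frac{\omega^2}{4\gamma^2}Q. \tag{5}$$

By (4), either $L\ge1/(4\theta_0)$ or $W\ge1/2$, so assume the latter. If $\gamma\le2$, Hölder's inequality gives

$$W\le S^{\frac{2-\gamma}{2\gamma}}\,Q^{\frac{\gamma-1}{2\gamma}}\,C^{\frac{2\gamma-1}{2\gamma}}.$$

By (5), the right side is at most a constant times $L$. So $L$ is bounded away from zero. If $\gamma>2$, Hölder's inequality gives

$$W\le Q^{\frac14}\,C^{\frac{\gamma+1}{2\gamma}}\,N^{\frac{\gamma-2}{4\gamma}},$$

so $L^{3\gamma+2}N^{\gamma-2}$ is bounded away from zero.

For the matching upper bound, use Proposition 1 with $w_i=1/N$ and $\theta_i=N^{-4/(3\gamma+2)}$. Then (5) is an equality, with $C=Q=N^{-(\gamma-2)/(3\gamma+2)}$ and with the smaller term $S=N^{-(3\gamma-2)/(3\gamma+2)}$.

*(b)* Let $\rho=\sum_i\rho_i$ and $D=\omega^2\rho^2/N$. Since $\sum_i\rho_i^2\ge\rho^2/N$, Proposition 3 gives $L\ge S+C+D$. Hölder's inequality gives

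$$W\le S^{\frac1{2\gamma}}\,(2\gamma\rho)^{\frac{\gamma-1}{2\gamma}}\,C^{\frac12}.$$

Put $g=(\gamma-1)/2$ and $G=1+\gamma+g=(3\gamma+1)/2$, and define $t>0$ by

$$t^G=\gamma^{-\gamma}\left(\frac{\omega^2}{4\gamma^2gN}\right)^g .$$

Then $Gt$ is the expression in the proposition, and the Hölder bound can be rewritten as

$$S\,(C/\gamma)^\gamma(D/g)^g\ge W^{2\gamma}t^G. \tag{6}$$

The weighted arithmetic–geometric mean inequality yields $L\ge GtW^{2\gamma/G}$. For large $N$, any equilibrium with $L\le Gt$ therefore satisfies, by (4),

$$L\ge Gt\big(1-\sqrt{\theta_0Gt}\big)^{2\gamma/G}.$$

Since $t\to0$, we conclude that $L^*(N)\ge(1-o(1))Gt$.

For the upper bound, let $\theta=(\gamma t^2)^{1/(\gamma-1)}$ and $n=\lceil1/(t\theta)\rceil$. Then $n$ is of order $N^{(\gamma+1)/(3\gamma+1)}$, so $2\le n\le N$ for large $N$. Draw $n$ raters uniformly, and give each precision $\theta$ and weight $1/n$. This plan is regular, with $a_0=0$, $W=1$ and

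$$S=\frac1{n\theta}\sim t,\qquad C=n\theta^\gamma\sim\gamma t,\qquad 2\gamma\rho=\frac1{n\theta^{\gamma+1}}.$$

These values make (6) an equality, so $D\sim gt$. The $\rho_i$ are all equal, so Proposition 2 with $\eta=0$ gives loss $S+C+D\sim Gt$. ■

**Proof of Proposition 5:** Fix a measurable set $A\subset(0,\infty)$. Because the rater now learns her interest after choosing her precision, she can use the deviation of Lemma 1 only when her prescribed precision lies in $A$, and otherwise play as in equilibrium. With $\phi$ supported in $A$, the same calculation gives

$$E[b_id;\ \theta_i\in A]\ge\omega^2E[w_i^2/\kappa(\theta_i);\ \theta_i\in A].$$

Hence $E[b_id\mid\theta_i]\ge\omega^2w_i^2/\kappa(\theta_i)$ almost surely on $\{\theta_i>0\}$.

The construction of $V$ and $a$ in the proof of Proposition 3 is unchanged. Consider the variables $\psi_i(\theta_i)b_i$, with $\psi_i$ bounded and $\psi_i(0)=0$. Each has second moment $\omega^2E\psi_i^2$. They are $\mathcal G$-measurable, so they are orthogonal to every $hv$. The pair $(b_i,z_i)$ consists of independent centered variables that are independent of $q$ and of the play up to $i$'s choice of precision. Conditioning on the later turn therefore shows that these variables are also orthogonal to $q$, to each other, and to every $g_ju_j$.

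Applying Bessel's inequality and taking the supremum over the $\psi_i$ gives

$$Ee^2\ge\|a\|^2+\omega^2\sum_iE\left[\left(\frac{w_i^2}{\kappa(\theta_i)}\right)^2\right].$$

Thus (4) and (5) hold for every mechanism, and the lower bounds of Proposition 4(a) follow as before. The scheme of Proposition 1 still gives the upper bound, since its choice of precision does not depend on $b_i$. ■

**Proof of Proposition 6:** In equilibrium the rating is independent of $b_i$, so $E[b_id]=0$. Let rater $i$ instead play as though her interest were an independent copy of $b_i$. She draws $m+1$ observations, of which a fraction $\pi$ are high. She discards a high one with probability

$$\pi-\operatorname{sign}(b_i)\min(\pi,1-\pi),$$

and otherwise discards a low one. She shuffles the rest and treats them as her sample.

Averaged over the sign of $b_i$, which she uses nowhere else, this procedure discards a uniformly random observation. Her pretended interest, her retained sample, the type and all messages therefore have their equilibrium joint distribution. So her expected transfer is unchanged, and the rating is $w$ times the number of high observations in her retained sample and the others' samples. The expectation of $b_id$ is now $Bw\,E\min(\pi,1-\pi)$. In equilibrium, this gain cannot exceed her additional cost. ■
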